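\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}

\title{Accelerated Kullback--Leibler Minimization over Positive Semidefinite Matrices with Complexity Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex problems over $d\times d$ positive semidefinite matrices whose objectives are of the kind treated by alternating minimization of the Kullback--Leibler divergence. The objective is $L$-smooth and $\mu$-strongly convex, $\mu\ge0$, relative to the von Neumann entropy, and has a minimizer of trace at most one. Its gradient preserves the semidefinite order and increases by at most $L\log t$ when the argument is multiplied by $t\ge1$. Let $\kappa=L/\max\{\mu,\eps\}$. Up to logarithms, alternating minimization reaches accuracy $\eps$ in $\kappa$ steps. We give a method that uses $\kappa^{3/4}$ gradients, up to a factor polylogarithmic in $d$, $L/\eps$ and the ratio of the initial residual to $\eps$. We prove that the exponent $3/4$ is optimal for this class in the black-box model, also for randomized methods, in dimension polynomial in $\kappa$. As an application, maximum-likelihood quantum state tomography is solved with $O(\eps^{-3/4}\log^{7/2}(2d/\eps))$ gradients for arbitrary measurements and data. The best earlier bound of this kind known to us is $O(\eps^{-1}\log d)$. The lower bound concerns the class and not the tomography problem itself.
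\end{abstract}

\noindent\textbf{Keywords:} convex optimization, alternating minimization, relative smoothness, oracle complexity, quantum state tomography.

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{X\succeq0} f(X),
\end{equation}
where $X$ is a Hermitian $d\times d$ matrix and $f$ is convex. The main examples come from a linear system $\tr(M_iX)=y_i$ with $M_i\succeq0$ and $y_i>0$. An approximate solution $X\succeq0$ is found by minimizing the Kullback--Leibler (KL) divergence between the two sides, in either order. For diagonal $M_i$ this is the search for a non-negative solution of $Ax=y$. For general $M_i$ it includes maximum-likelihood quantum state tomography \cite{hradil}.

The classical approach to such problems is alternating minimization of the KL divergence \cite{csiszar}, which gives the EM algorithm and SMART \cite{byrne}. Tupitsa, Dvurechensky, Gasnikov and Guminov \cite{tupitsa} list these algorithms as a motivation for their accelerated alternating minimization method, whose rate depends on the square root of the condition number. Their analysis needs a Lipschitz gradient, which the KL objectives lack. The usual substitute is smoothness relative to the entropy \cite{bauschke,lu}. It gives the non-accelerated rates, and it extends to matrices \cite{he}. The accelerated Bregman methods of \cite{hanzely} were applied to SMART in \cite{raus}, without a proof of an accelerated rate. In fact, relative smoothness alone does not permit acceleration \cite{dragomir}. Aguirre and Ostrovskii \cite{aguirre} prove this for the Shannon and the von Neumann entropy: in high dimension, every deterministic first-order method has worst-case error $\Omega(L/k)$ after $k$ steps. For tomography, matrix versions of EM need $O(\eps^{-1}\log d)$ gradients \cite{lin,zhao}. We know of no better bound that is polylogarithmic in $d$ and independent of the data.

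The KL objectives have two further properties. Their gradient preserves the semidefinite order, and it grows slowly along rays. We determine the complexity of \eqref{eq:problem} for objectives that have these properties, are $L$-smooth and $\mu$-strongly convex relative to the entropy, and have a minimizer of trace at most one (Definition~\ref{def:class}). Let $0<\eps\le L$, $\kappa=L/\max\{\mu,\eps\}$ and $\Delta\ge\max\{L,f(I)-\min f\}$. First, we construct a method that finds an $\eps$-solution with
\[
O\left(\kappa^{3/4}\log^{7/2}\frac{2d\Delta}{\eps}\right)
\]
gradients (Theorem~\ref{th:upper}). Second, we show that in dimension polynomial in $\kappa$ every randomized black-box method needs $\Omega((\kappa/\log\kappa)^{3/4})$ queries on this class, and $\Omega((L/\eps)^{3/4})$ queries if $\mu=0$ (Theorem~\ref{th:lower}). So for $\mu=0$ the optimal rate is $k^{-4/3}$ up to logarithms. The class admits acceleration, but not the square root obtained in \cite{tupitsa} in the Euclidean setting.

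As for applications, the upper bound covers tomography and the minimization of the quantum relative entropy at the output of a channel (Section~\ref{sec:app}). The lower bound uses a specially built function that depends on off-diagonal entries of $X$. It does not exclude faster methods for these particular objectives, or for vector problems. We assume exact arithmetic and do not optimize constants or logarithms.

Several ingredients are known. The outer loop follows the contracting proximal scheme of Doikov and Nesterov \cite{doikov}, with an extragradient correction in the spirit of \cite{monteiro}. The correction is a matrix exponentiated gradient step \cite{tsuda} with a floor on the weights, as in \cite{herbster}. The inner problem uses the factorization $ZZ^*$ of Burer and Monteiro \cite{burer}. Monotonicity is also the source of data-independent bounds for positive linear and semidefinite programs \cite{young,allenzhu}. The main new step is to show that the factorized inner problem stays strongly convex during the whole run. The lower bound places copies of Nesterov's chain \cite{nesterov} inside a second chain and hides them at random, following the technique of \cite{woodworth,carmon}.

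\section{Simple alternating minimization algorithm and notation}
We write $\la A,B\ra=\operatorname{Re}\tr(A^*B)$ and $\|A\|^2=\la A,A\ra$. For $B\succ0$ we put $\|A\|_B^2=\la A,BA\ra$. The Hessian $\nabla^2f(X)$ is a linear map $E\mapsto\nabla^2f(X)E$ on Hermitian matrices, and $\nabla^2f(X)[E]=\la E,\nabla^2f(X)E\ra$ is its quadratic form. The negative von Neumann entropy and its Bregman divergence are
\[
\omega(X)=\tr(X\log X-X),\qquad D(X\|V)=\tr(X\log X-X\log V-X+V).
\]
For scalars we write $\kl(u,v)$ in place of $D(u\|v)$. In an eigenbasis of $X\succ0$, with eigenvalues $x_i$,
\begin{equation}\label{eq:hess}
\nabla^2\omega(X)[E]=\sum_{i,j}\frac{\log x_i-\log x_j}{x_i-x_j}\,|E_{ij}|^2,
\end{equation}
where the quotient means $1/x_i$ if $x_i=x_j$. We use the following standard facts \cite{carlen}: $D\ge0$; the logarithm is operator monotone; $\Theta\mapsto\tr e^\Theta$ is convex; and $\tr e^{A+B}\le\tr(e^Ae^B)$ for Hermitian $A,B$ (the Golden--Thompson inequality).

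Suppose that $f-\mu\omega$ and $L\omega-f$ are convex. The function
\[
\Psi(X,Y)=f(Y)+\la\nabla f(Y),X-Y\ra+L\,D(X\|Y)
\]
is minimized in the block $Y$ at $Y=X$, where it equals $f(X)$. Alternating minimization of $\Psi$ is therefore
\[
X_{k+1}=\exp\bigl(\log X_k-L^{-1}\nabla f(X_k)\bigr).
\]
SMART is a diagonal instance of this iteration. Its residual after $k$ steps is at most $L\,D(X_*\|X_0)\min\{1/k,(1-\mu/L)^k\}$, where $X_*$ is a minimizer \cite{lu}. This is the rate to be improved.

We need two estimates of \eqref{eq:hess}. The first goes back to Braunstein and Caves \cite{braunstein}.

\begin{lemma}\label{lem:entropy}
Let $X\succ0$.
\begin{enumerate}
\item[(a)] If $M_i\succeq0$ are nonzero and $\sum_iM_i\preceq cI$, then for every Hermitian $E$
\[
\sum_i\frac{\la M_i,E\ra^2}{\la M_i,X\ra}\le c\,\nabla^2\omega(X)[E].
\]
\item[(b)] If $ZZ^*\preceq X$ and $\lambda_{\max}(X)\le e^c\lambda_{\min}(X)$, then for every $U$
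\[
\nabla^2\omega(X)[ZU^*+UZ^*]\le4(1+c)\|U\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We work in an eigenbasis of $X$.

(a) Let $\Lambda_{ij}=2E_{ij}/(x_i+x_j)$, so that $E=(\Lambda X+X\Lambda)/2$. By the Cauchy--Schwarz inequality,
\[
\la M_i,E\ra^2=\la M_i^{1/2}X^{1/2},M_i^{1/2}\Lambda X^{1/2}\ra^2\le\la M_i,X\ra\la M_i,\Lambda X\Lambda\ra.
\]
Hence the sum is at most $c\tr(\Lambda X\Lambda)=c\sum_{i,j}2|E_{ij}|^2/(x_i+x_j)$. The claim follows because the logarithmic mean does not exceed the arithmetic mean.

(b) For $t>1$ we have $\frac{t\log t}{t-1}\le1+\log t$. So the quotient in \eqref{eq:hess} is at most $(1+c)/\max\{x_i,x_j\}$. With $A=ZU^*$ this gives
\[
\nabla^2\omega(X)[A+A^*]\le4(1+c)\sum_{i,j}\frac{|A_{ij}|^2}{x_i}=4(1+c)\|X^{-1/2}ZU^*\|^2.
\]
The operator norm of $X^{-1/2}Z$ is at most one.
\end{proof}

\section{Order condition on the gradient}
In this section we define the class of objectives and derive its basic properties.

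\begin{definition}\label{def:class}
Let $L>0$ and $0\le\mu\le L$. The class $\F_d(L,\mu)$ consists of the lower semicontinuous convex functions $f:\{X\succeq0\}\to\mathbb R\cup\{+\infty\}$ that are finite and $C^2$ on $\{X\succ0\}$, attain their minimum $f_*$ at some $X_*$ with $\tr X_*\le1$, and satisfy the following two conditions.
\begin{enumerate}
\item[(A1)] For all $X\succ0$,
\[
\nabla^2f(X)[E]\ge\mu\nabla^2\omega(X)[E]\ \text{ for all }E,\qquad \nabla^2f(X)E\succeq0\ \text{ for all }E\succeq0.
\]
\item[(A2)] For all $X$ in $\Omega=\{X\succ0:\nabla f(X)\succeq-\frac L2I\}$,
\[
\nabla^2f(X)[E]\le L\nabla^2\omega(X)[E]\ \text{ for all }E,\qquad \nabla^2f(X)X\preceq LI.
\]
\end{enumerate}
\end{definition}

The inequalities on the left are relative strong convexity and relative smoothness. We impose (A2) only on $\Omega$ in order to include the tomography likelihood, which is not entropy-smooth on the whole cone. The functions in our lower bound satisfy (A2) for all $X\succ0$, so both theorems hold for either version of the class.

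\begin{lemma}\label{lem:order}
Let $f\in\F_d(L,\mu)$, $X\succ0$ and $t\ge1$.
\begin{enumerate}
\item[(a)] If $Y\succeq X$, then $\nabla f(Y)\succeq\nabla f(X)$. In particular, $X\in\Omega$ implies $Y\in\Omega$.
\item[(b)] If $X\in\Omega$, then $\nabla f(tX)\preceq\nabla f(X)+(L\log t)I$.
\item[(c)] If $\nabla f(X)\succeq-\frac L4I$ and $\log t\le\frac14$, then $X/t\in\Omega$ and $\nabla f(X/t)\succeq\nabla f(X)-(L\log t)I$.
\item[(d)] $\nabla f(I)\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate the second part of (A1) along the segment from $X$ to $Y$. For (b), note that $sX\in\Omega$ for $s\ge1$, so $\frac{d}{ds}\nabla f(sX)\preceq(L/s)I$ by (A2).

For (c), let $s$ be the largest number in $[1,t]$ with $X/s\in\Omega$. By (b), $\nabla f(X/s)\succeq\nabla f(X)-(L\log s)I$. If $s<t$, the right-hand side is $\succ-\frac L2I$, which contradicts the maximality of $s$. Hence $s=t$.

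For (d), let $E\succeq0$ and $\eta>0$. By (a), the function $X\mapsto f(X+E)-f(X)$ is nondecreasing in the semidefinite order. Since $X_*\preceq I$,
\[
f((1+\eta)I+E)-f((1+\eta)I)\ge f(X_*+\eta I+E)-f(X_*+\eta I)\ge f_*-f(X_*+\eta I).
\]
A lower semicontinuous convex function is continuous along segments in its domain. Letting $\eta\to0$ gives $f(I+E)\ge f(I)$ for all $E\succeq0$, which implies (d).
\end{proof}

\section{Accelerated method}
Fix $f\in\F_d(L,\mu)$, an accuracy $0<\eps\le L$ and a number $\Delta\ge\max\{L,f(I)-f_*\}$. The parameters of the method are
\begin{gather*}
\kappa=\frac{L}{\max\{\mu,\eps\}},\qquad\Gamma=\frac{d\Delta}{\eps},\qquad H=40\log(2\Gamma),\\
a=\frac{\sqrt\kappa}{L},\qquad q=\frac1{256H\sqrt\kappa},\qquad\tau=\frac q{1+q},\qquad N=\left\lceil\frac1\tau\log\frac{4\Delta}\eps\right\rceil.
\end{gather*}
They satisfy
\begin{equation}\label{eq:numbers}
1\le\kappa\le\Gamma,\qquad27\le H\le40\Gamma,\qquad e^{H/2}=(2\Gamma)^{20},\qquad(1-\tau)^N\ge e^{-qN}\ge e^{-H}.
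\end{equation}

\begin{algorithm}[H]
\caption{Accelerated method with factorized proximal steps}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $L,\mu,\eps,\Delta$.
\ENSURE $X_N$.
\STATE Set $X_0=I$, $V_0=I/d$.
\FOR{$k=0,\dots,N-1$}
\STATE Set $\bar X_k=(1-\tau)X_k$ and $B_k=I+a\nabla f(\bar X_k)$. For $Z\in\mathbb C^{d\times d}$ define
\[
h_k(Z)=\frac a\tau f(\bar X_k+\tau ZZ^*)+\|Z-V_k^{1/2}\|^2.
\]
\STATE Find $Z_k$ with $\|\tfrac12\nabla h_k(Z_k)\|^2_{B_k^{-1}}\le e^{-H}$ by the method of Lemma~\ref{lem:inner}.
\STATE Set $X_{k+1}=\bar X_k+\tau Z_kZ_k^*$ and $G_{k+1}=\nabla f(X_{k+1})$.
\STATE Set $C_{k+1}=X_{k+1}$ if $\mu\ge\eps$, and $C_{k+1}=I/d$ otherwise.
\STATE Set $V_{k+1}=\exp\bigl((1-\tau)(\log V_k-aG_{k+1})+\tau\log C_{k+1}\bigr)+e^{-H}I$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to logarithms, there are $\kappa^{1/2}$ outer steps, and each inner problem has condition number $\kappa^{1/2}$ and costs $\kappa^{1/4}$ gradients. The difficulty is that the factorization can destroy convexity when $\nabla f$ has negative eigenvalues. With $G_0=\nabla f(I)$, we will prove by induction that
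\begin{equation}\label{eq:inv}
aG_k\succeq-\tfrac14I,\qquad(1-\tau)^kI\preceq X_k\preceq e^HI,\qquad V_k\succeq e^{-H}I,\qquad\tr V_k\le e^{H/2}.
\end{equation}
The first of these inequalities makes $h_k$ strongly convex.

\subsection{The inner problem}
\begin{lemma}\label{lem:inner}
Suppose that \eqref{eq:inv} holds for some $k<N$. Then $B_k\succeq\frac12I$, and the fast gradient method in the norm $\|\cdot\|_{B_k}$ finds $Z_k$ with $O(H^{3/2}\kappa^{1/4})$ gradients of $f$. Moreover,
\begin{equation}\label{eq:slow}
(1-\tau)^{k+1}I\preceq X_{k+1}\preceq e^HI,\qquad aG_{k+1}\succeq aG_k-\frac1{256H}I.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index from $\bar X_k,B_k,h_k$. Since $aL\ge1$, we have $G_k\succeq-\frac L4I$. Lemma~\ref{lem:order}(c) with $t=1+q$ gives $\bar X\in\Omega$ and
\[
a\nabla f(\bar X)\succeq aG_k-aLqI=aG_k-\frac1{256H}I.
\]
Thus $B\succeq\frac12I$. Since $X_{k+1}\succeq\bar X$, the second part of \eqref{eq:slow} follows as well.

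Write $Y=\bar X+\tau ZZ^*$. Differentiation gives
\begin{align}
\tfrac12\nabla h(Z)&=(I+a\nabla f(Y))Z-V_k^{1/2},\label{eq:gradh}\\
\nabla^2h(Z)[U]&=2\la U,(I+a\nabla f(Y))U\ra+a\tau\nabla^2f(Y)[ZU^*+UZ^*].\notag
\end{align}
As $\nabla f(Y)\succeq\nabla f(\bar X)$, we obtain $\nabla^2h(Z)[U]\ge2\|U\|_B^2$ for all $Z$.

Now let $\|Z\|^2\le e^H$. Then $e^{-H}I\preceq\bar X\preceq Y\preceq e^HI\preceq e^{2H}\bar X$. By Lemma~\ref{lem:order}(a,b), $Y\in\Omega$ and $\nabla f(Y)\preceq\nabla f(\bar X)+2LHI$. We apply (A2) and Lemma~\ref{lem:entropy}(b), the latter to $\sqrt\tau Z$, and get
\begin{equation}\label{eq:smooth}
\nabla^2h(Z)[U]\le2\|U\|_B^2+aL\bigl(4H+4(1+2H)\bigr)\|U\|^2\le2Q\|U\|_B^2,\qquad Q=13H\sqrt\kappa.
\end{equation}

Let $Z_*$ be the minimizer of $h$, and put $r=\|\frac12\nabla h(0)\|_{B^{-1}}$. Then $r^2\le2\tr V_k\le2e^{H/2}$. Strong convexity gives $\|Z_*\|_B\le r$ and $h(0)-h(Z_*)\le r^2$. On the ball $\mathcal B=\{\|Z-Z_*\|_B\le10r\}$ we have $\|Z\|^2\le2(11r)^2\le e^H$, so \eqref{eq:smooth} holds there.

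Starting from $Z^0=W^0=0$, we iterate
\[
Z^{j+1}=W^j-\frac1{2Q}B^{-1}\nabla h(W^j),\qquad W^{j+1}=Z^{j+1}+\frac{\sqrt Q-1}{\sqrt Q+1}(Z^{j+1}-Z^j).
\]
The standard estimate \cite[Section~2.2.1]{nesterov} is
\begin{equation}\label{eq:fgm}
\|Z^j-Z_*\|_B^2\le h(Z^j)-h(Z_*)\le(1-Q^{-1/2})^j\bigl(h(0)-h(Z_*)+\|Z_*\|_B^2\bigr)\le2r^2e^{-j/\sqrt Q}.
\end{equation}
Its proof uses smoothness only through the descent inequality on the segments $[W^i,Z^{i+1}]$, $i<j$. These segments lie in $\mathcal B$, by induction. Indeed, if \eqref{eq:fgm} holds up to $j$, then $\|W^j-Z_*\|_B\le3\sqrt2\,r\le5r$. By \eqref{eq:smooth}, $\|Z^{j+1}-W^j\|_B\le\|W^j-Z_*\|_B$, so $Z^{j+1}\in\mathcal B$.

Take $Z_k=Z^j$ with $j=\lceil3H\sqrt Q\rceil$. Since $4Q^2\le e^H$ by \eqref{eq:numbers},
\[
\|\tfrac12\nabla h(Z_k)\|_{B^{-1}}^2\le Q^2\|Z_k-Z_*\|_B^2\le4Q^2e^{H/2}e^{-3H}\le e^{-H}.
\]
Finally, $\|Z_k\|^2\le e^H$ gives the first part of \eqref{eq:slow}.
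\end{proof}

\subsection{Convergence}
Define
\[
\nu=\frac qa=\frac{\max\{\mu,\eps\}}{256H},\qquad\E_k=f(X_k)-f_*+\nu D(X_*\|V_k).
\]
The next lemma shows that a Euclidean proximal step in $Z$ can replace an entropic proximal step in $ZZ^*$.

\begin{lemma}\label{lem:step}
If \eqref{eq:inv} holds for some $k<N$, then $\E_{k+1}\le(1-\tau)\E_k+\tau\eps/2$.
\end{lemma}
\begin{proof}
Write $G=G_{k+1}$, $C=C_{k+1}$, $Z=Z_k$, $V=V_k$, and put
\[
S=I+aG,\qquad\widetilde V=\exp(\log V-aG).
\]
We have $S\succeq B_k\succ0$, and hence $e^{-aG}\preceq S^{-1}$. The Golden--Thompson inequality gives $\tr\widetilde V\le\tr(VS^{-1})$. By \eqref{eq:gradh} and the choice of $Z$,
\[
e^{-H}\ge\|SZ-V^{1/2}\|_{S^{-1}}^2=a\la G,ZZ^*\ra+\|Z-V^{1/2}\|^2+\tr(VS^{-1})-\tr V.
\]
Therefore
\begin{equation}\label{eq:mirror}
D(X_*\|\widetilde V)-D(X_*\|V)=a\la G,X_*\ra+\tr\widetilde V-\tr V\le a\la G,X_*-ZZ^*\ra+e^{-H}.
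\end{equation}

Let $r_k=f(X_k)-f_*$. We claim that
\begin{equation}\label{eq:model}
\la G,X_*-X_{k+1}\ra\le-r_{k+1}-\nu D(X_*\|C)+\eps/4.
\end{equation}
If $\mu\ge\eps$, this follows from relative strong convexity, since $\nu\le\mu$. Otherwise it follows from convexity, since $D(X_*\|I/d)\le1+\log d\le H$ and $\nu H\le\eps/4$.

Next, $ZZ^*=X_{k+1}+(X_{k+1}-X_k)/q$, and $\la G,X_k-X_{k+1}\ra\le r_k-r_{k+1}$. We substitute these relations and \eqref{eq:model} into \eqref{eq:mirror} and multiply by $\nu=q/a$:
\[
(1+q)r_{k+1}+\nu D(X_*\|\widetilde V)+q\nu D(X_*\|C)\le\E_k+q\eps/4+\nu e^{-H}.
\]
The function $\Theta\mapsto D(X_*\|e^\Theta)$ is convex. Adding $e^{-H}I$ to the second argument of $D$ increases it by at most $de^{-H}$. So
\[
D(X_*\|V_{k+1})\le(1-\tau)D(X_*\|\widetilde V)+\tau D(X_*\|C)+de^{-H}.
\]
Since $1-\tau=1/(1+q)$, the last two inequalities give
\[
\E_{k+1}\le(1-\tau)\E_k+\tau\eps/4+2\nu de^{-H}.
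\]
It remains to note that $\nu/\tau=(1+q)/a\le2L$ and $4Lde^{-H}\le4\Gamma e^{-H}\eps\le\eps/4$.
\end{proof}

We now prove the invariant. By \eqref{eq:slow}, the gradient can decrease only slowly. A markedly negative direction must therefore have been negative for many steps. During these steps $\log V_k$ would have grown in this direction by more than its range allows.

\begin{lemma}\label{lem:inv}
For $0\le k\le N$, the inequalities \eqref{eq:inv} hold and $\E_k\le2\Delta(1-\tau)^k+\eps/2$.
\end{lemma}
\begin{proof}
For $k=0$ we use Lemma~\ref{lem:order}(d) and $\E_0\le\Delta+\nu H\le2\Delta$. Suppose that the statement holds for all indices up to $k<N$. Lemmas~\ref{lem:inner} and~\ref{lem:step} give the bounds on $X_{k+1}$ and $\E_{k+1}$. In particular, $\E_{k+1}\le3\Delta$. The bound $V_{k+1}\succeq e^{-H}I$ holds by construction. From $D(X_*\|V_{k+1}/2)\ge0$ we get
\[
\tr V_{k+1}\le2D(X_*\|V_{k+1})+2\le6\Delta/\nu+2\le1536H\Gamma+2\le e^{H/2}.
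\]

It remains to bound $G_{k+1}$. Fix a unit vector $\psi$. For $0\le j\le k+1$ put
\[
s_j=-a\psi^*G_j\psi,\qquad\ell_j=\psi^*(\log V_j)\psi\in[-H,H].
\]
We have $s_0\le0$, and $s_j\le s_{j-1}+1/(256H)$ by \eqref{eq:slow}. The definition of $V_j$ and the bound $C_j\succeq e^{-H}I$ give
\begin{equation}\label{eq:rise}
\ell_j\ge(1-\tau)(\ell_{j-1}+s_j)-\tau H\ge\ell_{j-1}+(1-\tau)s_j-2\tau H.
\end{equation}
Assume that $s_{k+1}>1/4$, and let $m=\lfloor32H\rfloor$. Then $s_{k+1-i}>1/8$ for $0\le i\le\min\{m,k+1\}$. Since $s_0\le0$, this forces $m\le k$. As $\tau\le1/(256H)$, inequality \eqref{eq:rise} gives $\ell_j-\ell_{j-1}\ge1/16$ for $k+1-m\le j\le k+1$. Hence $\ell_{k+1}-\ell_{k-m}\ge(m+1)/16>2H$, which is impossible. So $aG_{k+1}\succeq-\frac14I$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $f\in\F_d(L,\mu)$, $0<\eps\le L$, $\Delta\ge\max\{L,f(I)-f_*\}$ and $\kappa=L/\max\{\mu,\eps\}$. Algorithm~\ref{alg} returns $X_N\succ0$ with $f(X_N)-f_*\le\eps$. It uses
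\[
O\left(\kappa^{3/4}\log^{7/2}\frac{2d\Delta}\eps\right)
\]
gradients of $f$ and products of $d\times d$ matrices, and $O(\kappa^{1/2}\log^2(2d\Delta/\eps))$ eigendecompositions. The implied constants are absolute.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, $f(X_N)-f_*\le\E_N\le2\Delta e^{-\tau N}+\eps/2\le\eps$. There are $N=O(H^2\kappa^{1/2})$ outer steps. Each takes $O(1)$ eigendecompositions and, by Lemma~\ref{lem:inner}, $O(H^{3/2}\kappa^{1/4})$ gradients and matrix products.
\end{proof}

\section{Lower bound}
In this section we show that the exponent $3/4$ cannot be reduced. A method may query arbitrary points $X\succ0$, use randomness and unlimited computation, and output any $X\succeq0$. The oracle is \emph{local}: it gives the same answer at $X$ for two functions that coincide near $X$. For example, it may return the value, the gradient and the Hessian.

The hard function requires a mass of order $1/n$ to pass through $n$ levels. The mass enters each level through a large subspace, and only one direction in this subspace leads further. To identify that direction, a method has to follow a chain of length $T$. The total length is about $nT$. A point that does not reach the end has residual of order at least $\min\{n^{-2},n^{-1}T^{-2}\}$, and we balance the two terms by taking $n=T^2$.

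\subsection{Construction}
Fix an integer $T\ge1$ and put
\[
n=T^2,\quad K=n(T+2),\quad m=\frac1{2n+1},\quad b=\frac1{500n^3T},\quad p=\frac{10K^2}b,\quad d=1+n(T+1)p^2.
\]
Then $d=O(T^{29})$. Label the standard basis of $\mathbb C^d$ as $g_0$ and $e(r,t,j,i)$, where $1\le r\le n$, $0\le t\le T$ and $1\le j,i\le p$. Level $0$ is spanned by $g_0$, and level $r\ge1$ by the vectors $e(r,\cdot,\cdot,\cdot)$. Levels $-1$ and $n+1$ are $\{0\}$. For $-1\le r\le n$, let $\Pi_r$ be the projector onto the sum of levels $r$ and $r+1$. Thus $\sum_r\Pi_r=2I$.

The function depends on $K$ keys $\theta(r,t)\in\{1,\dots,p\}$, where $1\le r\le n$ and $0\le t\le T+1$. For $t\le T$, let $U_{r,t}$ be the $d\times p$ matrix whose $i$-th column is $e(r,t,\theta(r,t),i)$, and let $P_{r,t}=U_{r,t}U_{r,t}^*$. Let $\sigma_r$ be the basis vector of $\mathbb C^p$ with index $\theta(r,T+1)$, and let $g_r=U_{r,0}\sigma_r$. Define $M_{r,t}=A_{r,t}A_{r,t}^*$, where
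\[
A_{r,1}=\frac{U_{r,0}}{\sqrt T}-U_{r,1},\qquad A_{r,t}=U_{r,t-1}-U_{r,t}\quad(2\le t\le T),\qquad A_{r,T+1}=U_{r,T}(I-\sigma_r\sigma_r^*).
\]
Then
\begin{equation}\label{eq:M}
M_{r,t}\preceq2P_{r,t-1}+2P_{r,t}\quad(1\le t\le T),\qquad M_{r,T+1}\preceq P_{r,T},\qquad\sum_{r,t}M_{r,t}\preceq4I.
\end{equation}
We use the following linear functions of $X$:
\[
s=\tr X,\quad w_r=\la\Pi_r,X\ra,\quad x_r=\la P_{r,0},X\ra,\quad y_r=g_r^*Xg_r,\quad u_{r,t}=\la M_{r,t},X\ra.
\]
The planted solution is
\[
X_\circ=m\,g_0g_0^*+m\sum_{r=1}^n\psi_r\psi_r^*,\qquad\psi_r=g_r+T^{-1/2}\sum_{t=1}^TU_{r,t}\sigma_r.
\]
At $X_\circ$ we have $s=1$, $x_r=y_r=m$ and $u_{r,t}=0$. The numbers $w_r^\circ=\la\Pi_r,X_\circ\ra\ge m$ do not depend on the keys.

Let $\chi$ and $\phi$ be the $C^2$ functions that vanish on $(-\infty,0]$ and satisfy
\[
\chi''(z)=2\min\{1,(z/b-1)_+\},\qquad\phi''(z)=(1-|z-5|)_+.
\]
The function $\chi$ vanishes for $z\le b$, and $(z-2b)_+^2\le\chi(z)\le z^2$. The function $\phi$ vanishes for $z\le4$. For $z\ge0$ it satisfies $z-5\le\phi(z)\le z$ and $z\phi''(z)\le6$. For $1\le r\le n$ put
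\[
F_{r,0}=w_{r-1}\,\chi\Bigl(\frac{y_{r-1}-x_r}{w_{r-1}}\Bigr),\qquad F_{r,t}=bs\,\phi\Bigl(\frac{u_{r,t}}{bs}\Bigr)\quad(1\le t\le T+1).
\]
These are perspectives of convex functions. They are convex, non-negative and homogeneous of degree one, and they extend continuously by zero where the denominator vanishes. Finally, let
\begin{gather}
F_0=48\kl(s,1)+48\sum_{r=-1}^n\kl(w_r,w_r^\circ),\qquad F=F_0+\sum_{r=1}^n\sum_{t=0}^{T+1}F_{r,t},\notag\\
f(X)=\frac L{300}F(X)+\mu D(X\|I/d).\label{eq:hard}
\end{gather}
Note that $F\ge0$ and $F(X_\circ)=0$.

\begin{lemma}\label{lem:member}
For $0\le\mu\le L/10$, the function \eqref{eq:hard} belongs to $\F_d(L,\mu)$ and satisfies (A2) for all $X\succ0$. Moreover, $0\le f_*\le\mu\log d$ and $f(I)=O(Ld\log d)$.
\end{lemma}
\begin{proof}
The function is convex and continuous on the cone, and $C^2$ in its interior. For $X\succ0$,
\begin{align*}
\nabla^2F_0\,E&=\frac{48\tr E}{s}I+48\sum_r\frac{\la\Pi_r,E\ra}{w_r}\Pi_r,\\
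\nabla^2F_{r,0}\,E&=\frac{\chi''(z)}{w_{r-1}}\la W,E\ra W,\qquad W=g_{r-1}g_{r-1}^*-P_{r,0}-z\Pi_{r-1},\\
\nabla^2F_{r,t}\,E&=\frac{\phi''(z)}{bs}\la W,E\ra W,\qquad W=M_{r,t}-bzI\quad(t\ge1).
\end{align*}
In each line $z$ is the argument of $\chi$ or $\phi$ in the corresponding term.

\emph{Order preservation.} Let $E\succeq0$. For $F_{r,0}$ we have $|z|\le1$ and $-2\Pi_{r-1}\preceq W\preceq2\Pi_{r-1}$. Hence
\[
\nabla^2F_{r,0}\,E\succeq-\frac{8\la\Pi_{r-1},E\ra}{w_{r-1}}\Pi_{r-1}.
\]
For $t\ge1$ we expand $\la W,E\ra W$ and keep only the two negative terms. By $z\phi''(z)\le6$ and \eqref{eq:M},
\[
\sum_{r}\sum_{t\ge1}\nabla^2F_{r,t}\,E\succeq-\frac6s\sum_{r,t}\bigl((\tr E)M_{r,t}+\la M_{r,t},E\ra I\bigr)\succeq-\frac{48\tr E}sI.
\]
The term $\nabla^2F_0\,E$ compensates both contributions, so $\nabla^2F\,E\succeq0$.

\emph{Upper bounds.} By homogeneity, $\nabla^2F_{r,t}(X)X=0$ for all $t$. So $\nabla^2F(X)X=144I$. For a Hermitian $E$ we have
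\begin{align*}
\nabla^2F_{r,0}[E]&\le6\left(\frac{(g_{r-1}^*Eg_{r-1})^2}{y_{r-1}}+\frac{\la P_{r,0},E\ra^2}{x_r}+\frac{\la\Pi_{r-1},E\ra^2}{w_{r-1}}\right),\\
\nabla^2F_{r,t}[E]&\le12\left(\frac{\la M_{r,t},E\ra^2}{u_{r,t}}+\frac{u_{r,t}}s\cdot\frac{(\tr E)^2}s\right)\quad(t\ge1).
\end{align*}
The first bound uses $y_{r-1},x_r\le w_{r-1}$. The second uses $bz=u_{r,t}/s$ and $\phi''(z)/(bs)\le6/u_{r,t}$. By Lemma~\ref{lem:entropy}(a), the two families sum to at most $24\nabla^2\omega[E]$ and $96\nabla^2\omega[E]$, and $\nabla^2F_0[E]\le144\nabla^2\omega[E]$. Thus $\nabla^2F[E]\le264\nabla^2\omega[E]$.

The Hessian of $D(\cdot\|I/d)$ is $\nabla^2\omega$. It preserves the order because the logarithm is operator monotone, and $\nabla^2\omega(X)X=I$. Since $264/300+1/10<1$, conditions (A1) and (A2) follow.

\emph{The minimum.} Consider $\frac d{d\lambda}f(\lambda X)$ at $\lambda=1$. The homogeneous terms give a non-negative contribution. Since $u\log(u/v)\ge u-v$, the derivative of $F_0$ is at least $144(s-1)$. The derivative of the last term is $\mu(D(X\|I/d)+s-1)$. So the total is positive for $s>1$, and the minimum is attained in the compact set $\{X\succeq0:\tr X\le1\}$. Also $0\le f_*\le f(X_\circ)\le\mu\log d$. At $X=I$ the homogeneous terms of $F$ sum to at most $6d$, while $F_0(I)$ and $D(I\|I/d)$ are $O(d\log d)$.
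\end{proof}

\subsection{Number of queries}
\begin{lemma}\label{lem:gap}
If $X\succeq0$ and $y_n\le bs$, then $F(X)>1/(400n^2)$.
\end{lemma}
\begin{proof}
Assume that $F=F(X)\le1/(400n^2)$. We have $\kl(u,v)\ge(\sqrt u-\sqrt v)^2$, $w_{-1}=y_0$ and $w_{-1}^\circ=m\ge1/(3n)$. So $F_0\le F$ implies $s\le2$ and $y_0\ge0.9m\ge0.3/n$.

Since $F\ge\sum_r(y_{r-1}-x_r-2bw_{r-1})_+^2/w_{r-1}$ and $\sum_rw_r=2s\le4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:between}
\sum_{r=1}^n(y_{r-1}-x_r)\le8b+2\sqrt F.
\end{equation}

Fix $r$ and put $\xi_t=(I-\sigma_r\sigma_r^*)U_{r,t}^*X^{1/2}$. Then $\|\xi_0\|^2=x_r-y_r$, and
\[
u_{r,1}\ge\|T^{-1/2}\xi_0-\xi_1\|^2,\qquad u_{r,t}\ge\|\xi_{t-1}-\xi_t\|^2\quad(2\le t\le T),\qquad u_{r,T+1}=\|\xi_T\|^2.
\]
The $T+1$ matrices inside these norms add up to $T^{-1/2}\xi_0$. Hence $x_r-y_r\le T(T+1)\sum_tu_{r,t}$. Now $T(T+1)\le2n$ and $u_{r,t}\le F_{r,t}+5bs$, and there are at most $2nT$ pairs $(r,t)$ with $t\ge1$. Therefore
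\begin{equation}\label{eq:within}
\sum_{r=1}^n(x_r-y_r)\le2nF+40bn^2T.
\end{equation}
The left-hand sides of \eqref{eq:between} and \eqref{eq:within} add up to $y_0-y_n$, and $y_n\le2b$. So
\[
\frac{0.3}n\le y_0\le2\sqrt F+2nF+50bn^2T\le\frac{0.1+0.005+0.1}n,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:lower}
Let $c=4\cdot10^{-6}$, let $T\ge1$ be an integer, and let $d=O(T^{29})$ be as above. Let $L>0$ and $0\le\mu\le cL/(T^4\log d)$. For every randomized method that makes at most $T^3$ queries to a local oracle, there is $f\in\F_d(L,\mu)$ such that the output $\widehat X$ satisfies
\[
f(\widehat X)-f_*>\frac{cL}{T^4}
\]
with probability at least $9/10$. This $f$ satisfies (A2) for all $X\succ0$, and $f(I)-f_*=O(Ld\log d)$.
\end{theorem}
\begin{proof}
We use \eqref{eq:hard} with independent uniformly distributed keys. By averaging, it suffices to bound the probability for a deterministic method. Since $T^3\le K-1$, we may assume that it queries $X_1,\dots,X_{K-1}$ and outputs $X_K$.

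Define, with the convention $0/0=0$,
\[
\rho_{r,t}(X)=\frac{\la P_{r,t},X\ra}s\quad(0\le t\le T),\qquad\rho_{r,T+1}(X)=\frac{y_r}{x_r}.
\]
Number the pairs $(r,t)$ lexicographically by $l=1,\dots,K$, and write $\theta_l,F_l,\rho_l$ accordingly. The following properties hold.
\begin{enumerate}
\item[(i)] The functions $F_l$ and $\rho_l$ depend only on $\theta_1,\dots,\theta_l$. The function $F_0$ does not depend on the keys.
\item[(ii)] For fixed $X$ and $\theta_1,\dots,\theta_{l-1}$, the sum of $\rho_l(X)$ over the $p$ values of $\theta_l$ is at most one.
\item[(iii)] If $l\ge2$, $X\succ0$, $\rho_{l-1}(X)<b$ and $\rho_l(X)<b$, then $F_l$ vanishes near $X$.
\end{enumerate}
The first two are immediate from the definitions. For (iii) with $t\ge1$, inequality \eqref{eq:M} gives $u_{r,t}<4bs$. For $t=0$ and $r\ge2$, the argument of $\chi$ is at most $y_{r-1}/x_{r-1}<b$, because $x_{r-1}\le w_{r-1}$.

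Consider an auxiliary run in which the $k$-th query is answered with $F$ replaced by $F_0+F_1+\dots+F_k$ in \eqref{eq:hard}. By (i), the point $X_k$ of this run depends only on $\theta_1,\dots,\theta_{k-1}$. By (ii), the expectation of $\rho_l(X_k)$ is at most $1/p$ for $l\ge k$. Markov's inequality and the union bound show that, with probability at least $1-K^2/(pb)=9/10$,
\[
\rho_l(X_k)<b\qquad\text{for all }1\le k\le l\le K.
\]
On this event, (iii) shows that $F_{k+1},\dots,F_K$ vanish near $X_k$ for each $k<K$. So the auxiliary run coincides with the true one. The output satisfies $\rho_K(X_K)<b$, hence $y_n\le bs$. By Lemmas~\ref{lem:member} and~\ref{lem:gap},
\[
f(X_K)-f_*>\frac L{120000\,T^4}-\mu\log d\ge\frac{cL}{T^4}.\qedhere
\]
\end{proof}

For large $\kappa=L/\max\{\mu,\eps\}$, take the largest $T$ with $T^4\log d\le c\kappa$. Then accuracy $\eps$ requires $\Omega((\kappa/\log\kappa)^{3/4})$ queries, in dimension polynomial in $\kappa$. If $\mu=0$, the condition $T^4\le cL/\eps$ is enough, and the bound is $\Omega((L/\eps)^{3/4})$. In the same dimension and with $\Delta=O(Ld\log d)$, Theorem~\ref{th:upper} matches the latter bound up to a factor $O(\log^{7/2}(L/\eps))$.

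\section{Application}\label{sec:app}
We apply Theorem~\ref{th:upper} to the matrix versions of the EM and SMART objectives.

\subsection{Maximum-likelihood state tomography}
Let $M_i\succeq0$ be finitely many nonzero matrices, and let $y_i>0$ with $\sum_iy_i=1$. The problem is
\begin{equation}\label{eq:tomo}
\min_{X\succeq0,\ \tr X=1}\ell(X),\qquad\ell(X)=-\sum_iy_i\log\la M_i,X\ra.
\end{equation}
If $\sum_iM_i=I$, then on the feasible set $\ell$ differs by a constant from $\sum_i\kl(y_i,\la M_i,X\ra)$.

\begin{corollary}
For $0<\eps\le1$, a feasible point of \eqref{eq:tomo} with residual at most $\eps$ can be computed with $O(\eps^{-3/4}\log^{7/2}(2d/\eps))$ gradients of $\ell$ and matrix products, and $O(\eps^{-1/2}\log^2(2d/\eps))$ eigendecompositions. These bounds do not depend on the $M_i$, the $y_i$ or their number.
\end{corollary}
\begin{proof}
Let $f(X)=\tr X+\ell(X)$. If $\tr X=1$ and $t>0$, then $f(tX)=t-\log t+\ell(X)\ge f(X)$. So $f$ has a minimizer of unit trace, and normalizing an $\eps$-minimizer of $f$ solves \eqref{eq:tomo} to accuracy $\eps$.

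Fix $X\succ0$ and put $R_i=y_iM_i/\la M_i,X\ra$ and $R=\sum_iR_i$. Then
\[
\nabla f(X)=I-R,\qquad\nabla^2f(X)E=\sum_i\frac{\la R_i,E\ra}{\la R_i,X\ra}R_i,\qquad\nabla^2f(X)X=R.
\]
Thus (A1) holds with $\mu=0$. Take $L=2$. On $\Omega$ we have $R\preceq2I$, and (A2) follows from Lemma~\ref{lem:entropy}(a). Finally, $X_*\preceq I$ gives $\ell(I)\le\ell(X_*)$, so $f(I)-f_*\le d$. We apply Theorem~\ref{th:upper} with $\Delta=2d$.
\end{proof}

\subsection{Relative entropy at the output of a channel}
Let $\Phi$ be a completely positive trace-preserving map on $d\times d$ matrices with $\Phi(I)\succ0$. Let $Y\succ0$ have unit trace, and let $0\le\mu\le1$. Consider
\begin{equation}\label{eq:smart}
f(X)=D(\Phi(X)\|Y)+\mu D(X\|I/d).
\end{equation}
For $\Phi(X)=\operatorname{diag}(\la M_i,X\ra)$ with $\sum_iM_i=I$ and $Y=\operatorname{diag}(y_i)$, the first term is $\sum_i\kl(\la M_i,X\ra,y_i)$.

\begin{corollary}
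Let $0<\eps\le1$ and $\Delta=2+2d\log d+d\log(1/\lambda_{\min}(Y))$. An $\eps$-minimizer of \eqref{eq:smart} over $X\succeq0$ can be computed with
\[
O\left(\min\{\mu^{-3/4},\eps^{-3/4}\}\log^{7/2}\frac{2d\Delta}\eps\right)
\]
gradients of $f$.
\end{corollary}
\begin{proof}
We have $\nabla f(X)=\Phi^*(\log\Phi(X)-\log Y)+\mu\log(dX)$, where the adjoint $\Phi^*$ is positive and unital. This gradient preserves the order, and $\nabla f(tX)=\nabla f(X)+(1+\mu)(\log t)I$. The Bregman divergence of the first term of \eqref{eq:smart} is $D(\Phi(X')\|\Phi(X))$. It lies between $0$ and $D(X'\|X)$ by the monotonicity of relative entropy under such maps \cite{lindblad}. So (A1) and (A2) hold with $L=2$.

The derivative of $f(tX)$ at $t=1$ equals $f(X)+(1+\mu)(\tr X-1)$, which is positive when $\tr X>1$. Hence $f$ has a minimizer of trace at most one. Since $f_*\ge0$ and $f(I)\le\Delta$, Theorem~\ref{th:upper} applies.
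\end{proof}

\end{document}
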